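# The Limits of Regular LISP Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—It is shown to be undecidable whether a given semiregular LISP program, which may be partial, is equivalent to or covered by a regular LISP program in the sense of Biermann. Thus no algorithm can predict whether his synthesizer will converge to a given target. The cause is the restriction of each conditional to one chain of predicates. If arbitrary combinations of ATOM tests are allowed, the total functions so computed have a machine-independent characterization. The covering problem then becomes decidable for all compositions of deterministic macro tree transducers that treat atoms uniformly.

## I. INTRODUCTION

A PERSON who types examples into a program synthesizer would like to know that the effort can succeed. If the desired function lies outside the range of the system, no number of examples will help, and the examples themselves will not reveal the difficulty.

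Biermann [1] made the ability to predict success one of three design goals for his synthesizer of regular LISP programs. He defined the semiregular programs, singled out the regular ones among them, and showed how to test whether a program text is regular. He also asked whether a given *function* has a regular program, and supplied a necessary condition: the paths of its computation traces must form a finite-state language.

This paper gives three results on that question.

1) It is undecidable, even when the function is presented by a semiregular program (Theorem 1). The programs used in the proof are partial.
2) If a conditional may combine ATOM tests freely, the functions that can be computed have an exact description that mentions no program (Theorem 2).
3) For this larger class the question is decidable, even when the function is presented by a composition of structurally recursive programs with any number of accumulating variables (Theorem 3).

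The first result may be surprising, since the programs involved are finite-state devices. The reason for it is that the input and output fix the steps a regular program takes, and each step can examine only one path of the argument. A regular program therefore works under a budget of tests. It can spend a spare test on a part of the input that will be needed later, and the savings behave like a counter.

Semiregular programs are special top-down tree transducers with look-ahead, and definability for such transducers has been studied by several authors. Engelfriet, Maneth, and Seidl [5] decide, under restrictions, whether look-ahead can be removed. Maneth, Seidl, and Vu [12] decide definability by linear transducers and by homomorphisms. Maneth and Vu [13] decide top-down definability for attributed transducers with monadic output. Filiot et al. [7] do so for macro tree transducers under the origin semantics of Bojańczyk [3]. None of these papers treats Biermann's class.

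Some ideas used here come from earlier work. The reduction lets an adversary present repeated, possibly false, runs of a counter machine to an opponent with a finite reserve. This follows the work of Almagor, Boker, Hofman, and Totzke on one-counter nets [2]. The new task is to produce such a contest from the cost of reading an S-expression. Theorem 2 is modeled on the characterization of sequential machine mappings by Ginsburg and Rose [9], with distinct atoms playing the part of origins. The last step of Theorem 3 is a look-ahead bound of the kind found in [10], [11].

## II. REGULAR PROGRAMS AND THEIR TRACES

An S-expression is an atom or a pair $(X_1\cdot X_2)$, whose *halves* are selected by CAR and CDR. These operations are undefined on atoms. A list may be terminated by any atom.

A *semiregular* program is a finite set of components, one of them initial. A call of a component on $X$ evaluates a *chain* of ATOM tests, made at successively deeper nodes of one fixed path in $X$. According to the first test that succeeds, or the failure of all of them, it takes a *step* of one of the forms

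$$\text{NIL},\qquad X,\qquad (F\,(\text{CAR }X)),\qquad (F\,(\text{CDR }X)),\qquad (\text{CONS}\,(F\,X)\,(F'\,X)),$$

where $F$ and $F'$ are components. The second form is the *identity*, and the third and fourth are *moves*. The *length* of a chain is the length of its path.

The *CONS tree* of a CONS step is obtained by following its two calls, and theirs, up to the first steps that are not CONS steps. A program is *regular* if, on every input,

1) every CONS tree is finite and has both a CAR leaf and a CDR leaf, or has an identity leaf, or has only NIL leaves, and
2) no move is followed immediately by NIL or by a CONS tree with only NIL leaves.

These are the definitions of [1], stated in terms of computations. A program *covers* a partial function if it agrees with the function wherever the latter is defined. Two programs are *equivalent* if they have the same domain and the same values.

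A program cannot tell atoms apart, so we assume that the atoms of an input are distinct and non-NIL. When we speak of the atoms of a value, NIL is not counted.

**Lemma 1:** In a terminating computation of a regular program, the value of every move contains an atom. A call on a pair whose value contains atoms from exactly one half is a move to that half. If the value contains atoms from both halves, the step is CONS or the identity.

**Proof:** Suppose that some move has a value without atoms, and take a lowest move in its computation. Only CONS and NIL steps occur below that move, contrary to 2).

It follows from 1) that a CONS step on a pair returns atoms from both halves or from neither. The identity returns atoms from both, NIL from neither, and a move from exactly one. This completes the proof.

*Example 1:* Let $f(X)$ be NIL when $X$ is an atom or a pair of atoms, and $(\text{NIL}\cdot\text{NIL})$ otherwise. A semiregular program can test the CAR, move to the CDR, and test again. By Lemma 1 a regular program cannot move. It must choose between NIL and CONS at its first step, when it has seen only one half. So no regular program computes $f$, although the traces of $f$ have only finitely many paths.

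Sections III and IV turn this shortage of tests into an undecidability proof. Sections V and VI examine what remains when the shortage is removed.

## III. A PROGRAM BUILT FROM A COUNTER MACHINE

A *counter machine* $M$ has two counters, initially zero, and finitely many labeled instructions. An instruction may halt, or increment a counter and jump, or test a counter. A test jumps to one label if the counter is zero, and otherwise decrements it and jumps to another. It is undecidable whether $M$ halts [14]. We will associate a partial function $f_M$ with $M$.

The $i$th *cell* of an S-expression is its $i$th list element. The cell has value 1 if this element exists and is a pair, and value 0 otherwise. Arithmetic on cell values is modulo 2. One step can *read* any one cell at a known position in its argument, by testing every node on the path to that cell. Such a chain is always defined, and it also reports whether a list along the way ends too early. Finite amounts of information are remembered in the names of components.

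An input to $f_M$ is a list

$$X=(H\ \ E_1\ \cdots\ E_{n-1}\ \ L),\qquad n\ge 1 .$$

The first three cells of $H$ are called $h_0,h_1,h_2$, and we put $\gamma=h_{n\bmod 3}$. The $E_i$ are ignored. The *body* $L$ is a list of *items* $I_1,\dots,I_J$ terminated by an atom $t$. The first fourteen cells of each item are called

$$e,\ b,\ p,\ q,\ k,\ x_0,\ x_1,\ u_0,\ u_1,\ v_0,\ v_1,\ z_1,\ z_2,\ z_3 .$$

A finite automaton uses $e$ and $b$ to give each item a type and to divide the body into *segments*. The first item of a segment has type *start* and makes the initial instruction of $M$ current. Each later item is typed as follows.

1) If $e=1$ or the current instruction is a halt, the type is *end* and the segment is finished.
2) Otherwise, if the instruction increments counter $c$, the type is inc($c$).
3) Otherwise the instruction tests a counter $c$. The type is zero($c$) if $b=0$ and dec($c$) if $b=1$.

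In the last two cases the corresponding jump is taken. A segment thus describes a run of $M$ in which the outcomes of tests may be misreported. The last segment may lack an end item.

For each counter $c$, cut each segment immediately after its zero($c$) items, and call the pieces *$c$-periods*. Let $P_c$ be the sum of $p$ over the inc($c$) items of the current $c$-period, and $Q_c$ the sum of $q$ over its dec($c$) items. Let $\kappa_c$ be the sum of $k$ over the earlier inc($c$) items of the current segment. The domain of $f_M$ consists of the inputs that satisfy

- (D1) $P_c=Q_c$ at each zero($c$) item,
- (D2) $v_0+v_1=u_{\kappa_c}$ at each dec($c$) item,
- (D3) $v_0+v_1=u_\gamma$ at each start item.

Each item $I_j$ determines a bit $\beta_j$, given by the following table. The last column lists cells whose values, read item by item, suffice for a finite automaton to compute all the bits.

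| Type | $\beta_j$ | Standard reading |
|---|---|---|
| start | $e+b+v_0+v_1$ | $e,b,v_0,v_1,x_0,x_1$ |
| inc($c$) | $e+b+z_1+z_2$ | $e,b,p,z_1,z_2$ |
| dec($c$) | $e+b+v_0+v_1+z_1$ | $e,b,v_0,v_1,z_1$ |
| zero($c$) | $e+b+P_c+z_1+z_2+z_3$ | $e,b,z_1,z_2,z_3$ |
| end | $e+b+x_b+P_1+P_2+z_1+z_2+z_3$ | $e,b,z_1,z_2,z_3$ |

In the last row, $x_b$ is the cell of the segment's *start* item selected by the cell $b$ of its *end* item. The standard reading costs five reads for each item and one extra read for each segment.

Write $\langle0\rangle=\text{NIL}$ and $\langle1\rangle=(\text{NIL}\cdot\text{NIL})$, let $\beta_0=0$, and define

$$G_J=(\langle\beta_J\rangle\cdot t),\qquad G_{j-1}=(\langle\beta_{j-1}\rangle\cdot(I_j\cdot(I_j\cdot(I_j\cdot G_j)))).$$

Let $W$ be the list, terminated by $t$, of three copies of $H$ followed by fourteen copies of each item in turn. On its domain,

$$f_M(X)=(W\cdot G_0).$$

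**Lemma 2:** A semiregular program computing exactly the partial function $f_M$ can be constructed from $M$.

**Proof:** The first step is a CONS of two calls, which we name the *checker* and the *main branch*.

The checker produces $W$. It reads $h_0,h_1,h_2$ during the three CONS steps that produce copies of $H$. It then moves to $L$, counting $n$ modulo 3, and reads all fourteen cells of each item during the fourteen CONS steps that copy it. If $X$ has the wrong form or one of (D1)–(D3) fails, its next move calls the component $(E\,X)=(E\,(\text{CAR }X))$, which is nowhere defined. Each of its CONS trees has a CAR leaf and a CDR leaf, and it never produces NIL. So the checker is regular, and it is defined exactly on the domain of $f_M$.

The main branch moves to $L$ and produces $\langle\beta_0\rangle$. At the node holding $I_j$ it takes three CONS steps for the copies of $I_j$ and a fourth for $\langle\beta_j\rangle$, and only then moves by CDR. At the terminating atom it takes the identity.

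In each row of the table, one cell is needed only for the item's own bit. It is $v_1$ for a start item and the last listed $z$ for the others. This cell is read by the call that produces $\langle\beta_j\rangle$. The remaining cells of the standard reading are read by the four CONS steps, beginning with $e$ and $b$, except that the move reads $x_1$. This completes the proof.

This program fails to be regular only because the fourth CONS is taken before the CDR instead of after it. A regular program must move first, and the call that produces $\langle\beta_j\rangle$ can then no longer see $I_j$.

## IV. THE UNDECIDABILITY OF REGULARITY

**Lemma 3:** If $M$ halts, some regular program computes exactly $f_M$.

**Proof:** Keep the initial CONS and the checker of Lemma 2. The main branch moves to $L$. At the node holding $I_j$ it takes five steps: a CONS for $\langle\beta_{j-1}\rangle$, three CONS steps for the copies of $I_j$, and a CDR move. At the terminating atom the second of these steps is the identity. This arrangement is regular on all inputs, whatever cells the steps read. It remains to choose the reads so that $\beta_j$ is known after the move past $I_j$.

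Suppose that $M$ halts after $K$ increments and tests, and let $C=5(K+2)+1$. The initial CONS step tests the path $\text{CDR}^{C+2}$. It thereby learns $n$ if $n\le C+1$.

*Case 1: $n\le C+1$.* The first move reads $h_{n\bmod 3}=\gamma$. By (D3), the program can then read $u_\gamma$ in place of $v_0$ and $v_1$ at every start item. Every item now needs five reads, and these are made by its five steps.

*Case 2: $n>C+1$.* We first describe a sequence of reads in the body and then assign the reads to steps.

At the beginning of each segment, read $e$ and $b$ of successive items while simulating the counters. Stop at the first end item, the first misreported test, or the end of the list. At most $K+2$ items are scanned, since $K$ correctly reported instructions lead to the halt. Then complete the standard readings of the scanned items, with one of the following changes.

a) If the scan reached an end item, read only the required one of $x_0,x_1$. If it reached the end of the list, read neither.

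b) If it reached a zero($c$) item while counter $c$ was positive, this $c$-period has more inc($c$) items than dec($c$) items. Read its $q$ cells instead of its $p$ cells, and obtain $P_c$ from (D1).

c) If it reached a dec($c$) item while counter $c$ was zero, the scanned items include one more dec($c$) item than inc($c$) items. Read $k$ at each of these inc($c$) items. At each of these dec($c$) items read $u_{\kappa_c}$ instead of $v_0$ and $v_1$, using (D2).

Each change saves at least one read. Add idle reads until exactly five have been used per scanned item, not counting a read that discovers the end of the list. Continue with the standard reading until the segment ends.

This sequence is generated by a finite automaton from the answers it receives. Each read concerning $I_j$ has a serial number within $C$ of $5j$.

While approaching $L$, the main branch tests $\text{CDR}^{C+2}$ at each move. When it first finds the end of the outer list, it knows the position of $L$ and has $C+1$ further moves to make. It uses them for reads $1,\dots,C$. At its $i$th step in the body it makes read $i+C$.

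A read concerning $I_j$ is thus made no later than step $5j$, which is the move past $I_j$. It is also made at a bounded distance from $I_j$, so only boundedly many answers must be remembered at a time. Finitely many components and chains therefore suffice. This completes the proof.

**Lemma 4:** If $M$ executes at least $d$ increments and tests, no regular program with chains of length at most $d$ covers $f_M$.

**Proof:** Suppose that $R$ is such a program. We use inputs in which the $E_i$ are atoms, all the named cells exist, and each cell is an atom or a pair of atoms.

Let the body consist of $d+1$ segments. Each has a start item, $d$ items correctly reporting the first $d$ instructions of $M$, and an end item with $e=1$ and $b=0$. Every cell other than the $e$'s and $b$'s has value 0, including the cells of $H$. Let $n>d$. This input $X$ is in the domain.

Call the initial step, followed by the steps leading successively to $G_0,G_1,\dots,G_J$, the *main line*. The values along it contain NIL, so none of its steps is the identity. By Lemma 1 it consists of the initial CONS, the $n+1$ moves to $L$, and then four CONS steps and one move for each item.

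Say that a cell is *inspected* if it lies on the path of the chain of some step of the main line. A path contains at most one of the named cells. At most $d$ steps outside the body can reach it. Hence

$$\text{at most } 5J+d \text{ cells of the body are inspected.}\tag{1}$$

Only the first two steps can inspect $H$, and their chains do not depend on $n$ when $n>d$. We may therefore choose $n$ so that $h_{n\bmod 3}$ is not inspected.

We use the following principle repeatedly. *Changing uninspected cells in $H,I_1,\dots,I_j$ cannot yield an input in the domain with a different $\beta_j$.* On the changed input the main line takes the same steps. After passing $I_j$ it calls the same component on the same argument, and so places the same bit at the same position of the output.

*Cells $e,b,z$.* Changing one $e$ or $b$ may change the types of items, but all other cells are zero, so the input stays in the domain. The item's bit changes. Thus every $e$ and $b$ is inspected. So is every $z$ that occurs in the item's row of the table.

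*Cells $p,q$.* A $c$-period ending in a zero($c$) item has equally many inc($c$) and dec($c$) items. If one of the former had an uninspected $p$ and one of the latter an uninspected $q$, we could change both. This would preserve (D1) and change the bit of the zero($c$) item. In a period ending at the end item, an uninspected $p$ could be changed alone. So in each segment at least as many $p$ and $q$ cells are inspected as there are inc items.

*Cells $k,u,v$.* Suppose that at most one of $u_0,u_1,v_0,v_1$ is inspected in a dec($c$) item. Then some $v_i$ is uninspected. If $u_0$ were also uninspected, we could change $u_0$ and $v_i$. So the inspected cell is $u_0$. Call such an item *cheap*.

Every earlier inc($c$) item of its segment has its $k$ inspected. Otherwise we could change that $k$ together with $u_1$ and $v_i$. This would change the bit and preserve (D2), which holds at the other dec($c$) items because their $u$ and $v$ cells are all zero.

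Now consider the last cheap dec($c$) item of the segment, if there is one. The counter is never negative, so at least as many inc($c$) items precede it as there are cheap dec($c$) items. The inspected $k$ cells therefore make up for all the cheap items. Together with the inspected $u$ and $v$ cells of dec items, they number at least twice the dec items.

The same argument applies to a start item, with $h_{n\bmod3}$ in place of $k$ and (D3) in place of (D2). Since $h_{n\bmod3}$ is uninspected, at least two of the start item's $u$ and $v$ cells are inspected.

*Cells $x$.* The cell $x_0$ of each start item is inspected, since it affects the bit of the end item. Suppose that $x_1$ is not. Let $X'$ be obtained by setting $b=1$ in the end item of that segment. No step up to the move past the start item can reach this cell. These steps are therefore the same on $X'$, and $x_1$ is uninspected on $X'$ as well. But on $X'$ it affects the bit of the end item, contrary to the principle.

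Adding these disjoint counts gives five inspected cells for each item and one more for each segment. The total is at least $5J+d+1$, contradicting (1). This completes the proof.

**Theorem 1:** Each of the following is undecidable for a given, possibly partial, semiregular program $P$:

1) whether $P$ is equivalent to a regular program;
2) whether $P$ is covered by a regular program;
3) whether the synthesizer of [1], supplied successively with all examples of $P$, converges to a program covering $P$.

Moreover, among programs that have a regular equivalent, no computable function of $P$ bounds the length of the chains that are needed.

**Proof:** Let $P$ be the program of Lemma 2. By Lemmas 3 and 4, each of 1) and 2) holds exactly when $M$ halts. The synthesizer enumerates the regular programs and returns the first one consistent with the examples, so 3) is equivalent to 2). By Lemma 4, a computable bound on chain length would bound the running time of every halting machine. This completes the proof.

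## V. PROGRAMS WITH UNRESTRICTED TESTS

The *window* of depth $d$ at a node records which nodes exist within distance $d$ below it and which of them are atoms. A *window-regular* program is defined like a regular program, except that a component may choose its step from the whole window of some fixed depth. Equivalently, it may combine ATOM tests freely. Lemma 1 holds for these programs with the same proof. The function of Example 1 is window-regular, and so is every $f_M$.

A partial function $f$ is *generic* if its domain and behavior depend only on the shape of the input. For each shape in the domain it gives a tree whose leaves are NIL or specified leaves of the input. If the input atoms are colored from a finite set $\Gamma$, the output atoms inherit the colors, and we obtain a function $f_\Gamma$ on trees over a finite alphabet. We say that $f$ *reflects regularity* if, for every $\Gamma$, the inverse image under $f_\Gamma$ of a regular tree language is regular.

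The *site* of an output node is the lowest common ancestor, in the input, of the atoms below that node. A node without atoms has the site of its parent, or the input root if it has no parent. The *trace* of $X$ is the computation that produces each output node by moving to its site and then taking a CONS, NIL, or identity step. This is the trace $t(X,f(X))$ of [1].

A *trace path* is a sequence of moves and choices of a CONS argument leading from the first call of the trace to some call. Its moves follow a branch of the input. Its *next step* is the kind of step taken by the call that it reaches.

We say that $f$ is *bounded* if there is a $B$ such that no branch of any output has more than $B$ nodes with the same site. We say that $f$ is *local* if there is a $d$ with the following property: whenever two inputs in the domain share a trace path and have the same windows of depth $d$ along its input branch, their next steps agree.

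For bounded $f$, an input, a trace path, and its next step can be coded as one tree over a finite alphabet. We mark the input branch, write at each of its nodes the CONS choices made there, and write the next step at its end.

**Lemma 5:** If a generic function $f$ is bounded and reflects regularity, the set of these codes is a regular tree language. It can be constructed from $B$ and a procedure for inverse images.

**Proof:** It suffices to treat maximal trace paths, since an automaton can guess a maximal extension of any other. These correspond to the root-to-leaf branches of the output. There are only finitely many outputs without atoms, each with a regular inverse image, so they can be treated separately.

An atom may be copied many times, so marking it does not identify an output branch. We will give a fixed finite-state rule that selects a branch of a colored output, such that every branch is selected by some coloring of the input.

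The *view* from an output node is the set of leftmost atoms of the subtrees rooted within distance $B$ below it. It has at most $m=2^{B+1}$ members. A color is a triple $(w,\tau,S)$. Here $w$ is a word of at most $B$ CONS choices, $\tau$ is one of $m^2+m+1$ tags, and $S$ is a set of at most $m$ tags.

The rule starts at the output root and repeats the following until it reaches a leaf. It finds the unique color in the view whose set $S$ contains the tags of all other colors in the view, and follows that color's word. It rejects if there is no unique such color, or if the word is empty or cannot be followed.

Fix an output branch. Let $y_1,\dots,y_r$ be the successive distinct sites of its internal nodes. Let $o_i$ be its first node with site $y_i$, and $w_i$ the choices it makes at that site. Let $A_i$ consist of the input atoms under $y_i$ but not under $y_{i+1}$, with $A_r$ containing all atoms under $y_r$.

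The view from $o_i$ lies in $A_i\cup\dots\cup A_r$, and we claim that it meets $A_i$. This is clear for $i=r$. For $i<r$, the node $o_i$ has below it an atom from the half of $y_i$ that does not contain $y_{i+1}$. Follow an output branch toward that atom. Within $B$ edges the site enters that half, and all atoms below the node then reached are in $A_i$.

Color $A_r,\dots,A_1$ in this order, giving all of $A_i$ the color $(w_i,\tau_i,S_i)$. Let $S_i$ consist of the tags of the other classes in the view from $o_i$. Choose $\tau_i$ different from those tags and outside the sets $S$ of those classes. At most $m(m+1)$ tags are excluded, so this is possible. The rule then chooses $w_i$ at $o_i$, and hence selects the given branch.

It remains to compare the selected branch with a proposed code. For an input node $y$, give each atom a second color saying whether it is under the CAR of $y$, under the CDR of $y$, equal to $y$, or elsewhere. A tree automaton on the output can then recognize the nodes with site $y$. It can check that the selected branch makes the choices coded at $y$, and that it ends there with the coded step exactly when the code says so.

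There are finitely many possible labels at $y$, so inverse images make this a regular condition on the input, the code, the first coloring, and $y$. A code is correct exactly when there is a first coloring for which the condition holds at every $y$. Regular tree languages are effectively closed under these quantifiers. This completes the proof.

**Theorem 2:** A generic partial function that reflects regularity is covered by a window-regular program if and only if it is bounded and local. A total generic function is computed by a window-regular program if and only if it reflects regularity, is bounded, and is local.

**Proof:** Suppose that a window-regular program covers $f$. By Lemma 1 its computation is the trace, except that one identity step may replace the copying of a whole pair. Consecutive CONS steps on one argument cannot repeat a component, so $f$ is bounded. Equal windows along a trace path lead to equal components and steps. Within a copied pair, the next step depends only on the path and on whether the current node is an atom. So $f$ is local.

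The function computed by such a program also reflects regularity, since the program is a top-down tree transducer with regular look-ahead; see fact (F1) in Section VI.

Conversely, let $f$ reflect regularity, be bounded, and be local with depth $d$. The *observation* of a trace path is the word listing its steps and the windows of depth $d$ seen at its calls, including the last. By Lemma 5, the observations having a given next step form a regular language of words. By locality these five languages are disjoint.

Take one deterministic automaton for all five, and use its states as components. A component examines its window, takes the step prescribed by the resulting observation, and passes the appropriate states to its calls. If no step is prescribed, it takes the identity. On the domain of $f$ this program follows the trace.

We must check regularity on all inputs. A prescribed CONS step occurs, with the same observation, in the trace of some input in the domain. All calls in its CONS tree see the same window, so the whole tree occurs in that trace. It therefore satisfies condition 1) of Section II. The step after a move is either the identity or a step that follows a move in some trace, so condition 2) holds as well. This completes the proof.

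## VI. A DECISION PROCEDURE

A macro tree transducer [6] is a program that recurses on the structure of one argument and builds its result with the help of accumulating variables. Call a generic function *presented* if, for each $\Gamma$, we can construct a regular domain and a composition of total deterministic macro tree transducers with regular look-ahead whose restriction to that domain is $f_\Gamma$.

Every semiregular program is presented in this way. Its chains are look-ahead tests, each finite CONS tree becomes one rule, and the identity becomes a copying state. An infinite CONS tree or an undefined operation excludes the input from the domain.

We use two published facts. They hold for compositions of such transducers and of possibly partial, nondeterministic top-down transducers with regular look-ahead.

- (F1) Inverse images of regular tree languages are effectively regular [6].
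- (F2) It is decidable whether the range is finite, and a finite range can be computed [4, Theorem 4.5], [8, Proposition 2].

**Theorem 3:** It is decidable whether a presented generic function is covered by a window-regular program. If it is, such a program can be constructed.

**Proof:** By (F1) the function reflects regularity, so we need only test the two conditions of Theorem 2.

To test boundedness, restrict the input to trees colored relative to some node $y$, as in Lemma 5. Follow $f_\Gamma$ by a nondeterministic top-down transducer that chooses an output branch. Using look-ahead, it writes one symbol for each node of the branch that has site $y$ or has no atoms. The range is finite exactly when $f$ is bounded. By (F2) we can decide this and obtain $B$.

To test locality, call two inputs with a common trace path and different next steps a *conflict*. Superpose the two inputs, recording at each position whether each of them has an atom, a pair, or nothing there. By Lemma 5 we can construct a bottom-up tree automaton, with state set $Q$, that accepts the coded conflicts.

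Let $Q_j$ be the set of states reached on unmarked superpositions of two trees whose root windows of depth $j$ agree. These sets decrease with $j$. Two trees agree to depth $j+1$ exactly when both are atoms, or both are pairs whose corresponding halves agree to depth $j$. So $Q_j$ determines $Q_{j+1}$, and the sequence is constant from $j=|Q|$ on.

Suppose that a conflict has equal windows of depth $|Q|+1$ along its marked branch. Each subtree hanging from the branch reaches a state in $Q_{|Q|}$. It can therefore be replaced by one that reaches the same state and agrees to any desired depth. This produces conflicts for every $d$.

Hence $f$ is local exactly when it is local with $d=|Q|+1$, and this is an emptiness test for a regular tree language. If both tests succeed, the proof of Theorem 2 constructs the program. This completes the proof.

## VII. DISCUSSION

The limitations that Biermann singled out were the absence of additional variables and of the EQUAL predicate. For predicting whether synthesis can succeed, accumulating variables in the description of the target turn out to cause no undecidability, even under composition. The obstacle is the chain. With it, the question is undecidable for targets in the synthesizer's own language. Without it, the question is decidable for a far larger language.

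Two restrictions should be kept in mind. Theorem 1 uses partial functions, as the notions of covering and equivalence in [1] allow. Conditions (D1)–(D3) are what give a program several ways of learning the same bit. We have not determined whether the existence of a regular program is decidable for total targets.

Also, Theorems 2 and 3 retain Biermann's requirement of direct computation without wasted moves. They do not decide definability by arbitrary top-down transducers, whose outputs need not reveal where each part was produced.
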